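# The greedy rate is optimal among polynomial time algorithms

Claude

*Autonomous unpublished manuscript*

For a function in the $\ell_\tau$ hull of a dictionary, $\tau<1$, the error of best $m$-term approximation is $O(m^{1/2-1/\tau})$, while greedy algorithms guarantee only $O(m^{-1/2})$. It is shown that, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm improves the exponent $1/2$, however small $\tau$ is. The optimal exponent is also found as a function of the coherence of the dictionary and, under a stronger hypothesis, as a function of the running time.

## 1. Introduction

Approximation from a redundant dictionary raises two different questions: how well $m$ terms can approximate a given function, and how well they approximate it when they have to be found by a feasible computation. We answer the second question for the standard classes of compressible functions in a Hilbert space.

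### 1.1. *Best approximation and greedy approximation*

Let $\mathcal D=\{\pm g_1,\dots,\pm g_N\}$ be a set of unit vectors in a Euclidean space. We write $\Sigma_m$ for the linear combinations of at most $m$ of them, and $\sigma_m(f)$ for the distance from $f$ to $\Sigma_m$. For $0<\tau\le1$, put
$$\mathcal A_\tau(\mathcal D,M):=\Big\{\sum_j c_jg_j:\ \sum_j|c_j|^\tau\le M^\tau\Big\}.$$
DeVore and Temlyakov [9, theorems 3.3 and 3.7] proved that
$$\sigma_m(f)\le C_\tau m^{1/2-1/\tau},\qquad f\in\mathcal A_\tau(\mathcal D,1),\tag{1.1}$$
and that the $m$-th approximant $G^o_m(f)$ of the Orthogonal Greedy Algorithm satisfies
$$\|f-G_m^o(f)\|\le Mm^{-1/2},\qquad f\in\mathcal A_1(\mathcal D,M).\tag{1.2}$$

The proof of (1.1) starts from a good representation of $f$ and does not say how to find one. The authors of [9] asked which rates numerical algorithms can achieve. They showed that the error of the Pure Greedy Algorithm may be of order $m^{-1/2}$ even for a sum of two dictionary elements. The worst case exponent of that algorithm on $\mathcal A_1$ has since been determined [16], and (1.2) has been improved for dictionaries of small metric entropy [21]. These results leave open whether some other efficient algorithm attains (1.1), or any exponent above $1/2$, for general dictionaries.

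### 1.2. *Rates attainable by arbitrary algorithms*

An *input* consists of a dictionary $\mathcal D$ and a vector $f$, both with rational coordinates, and an integer $m$ written in unary. Its length in bits is $L$. An algorithm has *rate $\alpha$ on $\mathcal A_\tau$* if, whenever $f\in\mathcal A_\tau(\mathcal D,1)$, it returns the coefficients of an $s\in\Sigma_m$ with $\|f-s\|\le Cm^{-\alpha}$, where $C$ does not depend on the input. By (1.2), the rate $1/2$ is attained in polynomial time.

**Theorem 1.1**

Let $0<\tau<1$ and $\alpha>1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm has rate $\alpha$ on $\mathcal A_\tau$.

The obstruction already occurs for exactly sparse functions with equal coefficients, and for nearly orthogonal dictionaries. Let $\mu(\mathcal D):=\max_{i\ne j}|\langle g_i,g_j\rangle|$ be the coherence.

**Theorem 1.2**

Let $0\le\theta<1$ and $\eta>0$ be rational. For inputs with $\mu(\mathcal D)\le m^{-\theta}$, it is NP-hard to distinguish between the following two cases:

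(a) $f$ is the average of at most $m^{\theta+\eta}$ elements of $\mathcal D$;

(b) $\sigma_m(f)\ge m^{-1/2-\eta}$.

Both exponents are sharp. In case (a), the estimate (1.2) gives error $m^{-1/2}$, and a combination of at most $m^\theta/4$ elements is recovered exactly by $\ell_1$ minimization (see section 2).

The next theorem describes how the exponent moves from that of (1.2) to that of (1.1) as the coherence decreases or the running time increases. Theorem 1.1 is the case $\theta=0$ of part (i).

**Theorem 1.3**

Let $0<\tau<1$, let $0\le\theta<1$ be rational, and put
$$\alpha(\theta):=\frac12+\theta\Big(\frac1\tau-1\Big).$$

(i) On inputs with $\mu(\mathcal D)\le m^{-\theta}$, some polynomial time algorithm has rate $\alpha(\theta)$ on $\mathcal A_\tau$. Unless $\mathrm P=\mathrm{NP}$, none has a larger rate.

(ii) On arbitrary inputs, some algorithm with running time $L^{O(m^\theta)}$ has rate $\alpha(\theta)$ on $\mathcal A_\tau$. If such an algorithm has a larger rate, then 3SAT with $n$ clauses can be decided in time $\exp(O(n^{1-\gamma}))$ for some $\gamma>0$.

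The lower bound in (ii) needs more than $\mathrm P\ne\mathrm{NP}$, but it does not use the exponential time hypothesis. All our lower bounds concern the worst case over dictionaries.

Exact best approximation is NP-hard by Natarajan [18] and Davis et al. [8]. Foster et al. [13] proved hardness when the number of terms may be increased by a factor $2^{(\log N)^{1-\epsilon}}$, assuming that NP has no randomized quasi-polynomial algorithms. Çivril [6] studied hardness in relation to coherence. Lower bounds matching known algorithms were obtained for nonnegative systems under a planted set cover assumption [5], and in terms of restricted condition numbers under the small-set expansion hypothesis [17]. None of these results determines a rate on $\mathcal A_\tau$.

The closest work is that of Hair and Sahai [14]. They prove that the minimum distance of a linear code of length $N$ over any field is NP-hard to approximate within $N^{1-\epsilon}$. They put signed weights on restrictions of polynomials, following Dinur et al. [11], and limit cancellation by a theorem of Kalev and Ta-Shma [15]. We use both devices.

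A bound on the support of exact solutions gives no useful bound on the error of approximation, and we need that error with the right power of $m$. The new ingredient is theorem 3.3, an $\ell_1$ stability inequality for arbitrary sparse real weights whose constant does not depend on $m$. The factor $m^{-1/2}$ then comes from the Cauchy–Schwarz inequality.

## 2. Upper bounds

We first prove the positive statements in theorem 1.3. They combine the proof of (1.1) in [9] with standard arguments about $\ell_1$ minimization [7,12].

Suppose that we know a representation $f=\sum c_jg_j$ and a set $T$ of at most $m/2$ indices. Keep the terms in $T$ and apply $\lceil m/2\rceil$ steps of the Orthogonal Greedy Algorithm to the sum of the others. By (1.2), this gives in polynomial time an $s\in\Sigma_m$ with
$$\|f-s\|\le(2/m)^{1/2}\|c_{T^c}\|_1.\tag{2.1}$$

Let $k:=\lfloor m^\theta/4\rfloor$. Write $f=\sum c_j^*g_j$ with $\sum|c_j^*|^\tau\le1$, and let $T$ index the $k$ largest coefficients (all of them if $N<k$). The others have modulus at most $(k+1)^{-1/\tau}$, so
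$$\|c^*_{T^c}\|_1\le(k+1)^{1-1/\tau}\le(m^\theta/4)^{1-1/\tau}.\tag{2.2}$$

For (ii), we try every set $T'$ of at most $k$ indices and minimize $\|c_{T'^c}\|_1$ over all representations of $f$ by linear programming. Applying (2.1) to the best pair gives the rate $\alpha(\theta)$.

For (i), let $c$ be a representation of least $\ell_1$ norm, and put $u:=c-c^*$. Since $\sum u_ig_i=0$, we have $|u_j|\le\mu(\mathcal D)\|u\|_1$ for every $j$. Hence $\|u_T\|_1\le\|u_{T^c}\|_1/3$. The inequality $\|c\|_1\le\|c^*\|_1$ gives
$$\|u_{T^c}\|_1\le\|u_T\|_1+2\|c^*_{T^c}\|_1,$$
and therefore $\|c_{T^c}\|_1\le4\|c^*_{T^c}\|_1$. It remains to apply (2.1) with the $k$ largest coefficients of $c$. □

## 3. A stability inequality for sparse weights

A *weight* is a real function on a finite set. Its image under a map $\psi$ is
$$(\psi x)(\omega):=\sum_{\psi(z)=\omega}x(z),$$
and $\|\psi x\|_1\le\|x\|_1$.

Throughout this section, $m,d,t,q$ are positive integers, $0<\delta\le1$, and $p$ is a prime. We assume that
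$$\kappa:=\lceil(4m)^{1/t}\rceil,\qquad p\ge q\ge2\cdot10^5\,t\kappa d/\delta.\tag{3.1}$$
Thus $\varepsilon:=2t\kappa d/q\le10^{-5}\delta$. Let $\mathbb F:=\mathbb F_p$ and $Y:=\{0,\dots,q-1\}\subset\mathbb F$.

Let $V$ be a finite-dimensional space over $\mathbb F$. We identify $u=(u_0,\dots,u_{d-1})\in V^d$ with the polynomial $\sum u_jX^j$, and define linear maps
$$\varphi_yu:=\big(u(y),u'(y),\dots,u^{(t-1)}(y),\,u_{y\bmod d}\big)\in V^{t+1},\qquad y\in Y.$$
Any $d$ of these maps together determine $u$.

Inequality (3.2) below is a form of the theorem of Kalev and Ta-Shma [15], proved by their method. The passage to (3.3) is as in [4].

**Lemma 3.1**

If $E\subset V^d$ and $|E|\le2m$, then
$$\sum_{y\in Y}\big(|E|-|\varphi_yE|\big)\le\varepsilon q|E|.\tag{3.2}$$
For every weight $\nu$ supported on such a set,
$$\sum_{y\in Y}\|\varphi_y\nu\|_1\ge(1-2\varepsilon)q\|\nu\|_1.\tag{3.3}$$

*Proof*

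Identify $V$ with an extension field of $\mathbb F$, and let $E\neq\emptyset$. Consider polynomials $P(X,Z_0,\dots,Z_{t-1})$ over this field, of degree less than $t\kappa d$ in $X$ and less than $\kappa$ in each $Z_i$. They form a space of dimension at least $4mt\kappa d$. The polynomial
$$P[u]:=P(X,u,u',\dots,u^{(t-1)})$$
has degree at most $2t\kappa d-2$. Counting linear conditions, we find a nonzero $P$ with $P[u]=0$ for all $u\in E$.

Choose such a $P$ of least total degree in the $Z_i$. Some $Z_i$ must occur in it; let $j$ be the largest such index. Since $\kappa\le p$, the derivative $P_j:=\partial P/\partial Z_j$ is nonzero. By minimality, $P_j[u]\ne0$ for some $u\in E$.

Suppose that $P_j[u](y)\ne0$, and that $u+v\in E$, with $v\neq0$, has the same image as $u$ under $\varphi_y$. Then $v$ has a zero at $y$ of some order $e$, where $t\le e<d\le p$. For $i\le j$, the derivative $v^{(i)}$ has a zero of order exactly $e-i\ge1$. Expand $P[u+v]-P[u]$ in powers of $v,\dots,v^{(j)}$. The term $P_j[u]v^{(j)}$ vanishes at $y$ to order exactly $e-j$, and every other term vanishes to higher order. This contradicts $P[u+v]=P[u]=0$.

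Thus $u$ shares its image with another element of $E$ for fewer than $2t\kappa d=\varepsilon q$ values of $y$. Removing $u$ and using induction proves (3.2).

For a finite list of real numbers $x_i$, let $n(\lambda)$ count those of modulus greater than $\lambda$. Then
$$\sum|x_i|-\max|x_i|=\int_0^\infty(n(\lambda)-1)_+\,d\lambda,\tag{3.4}$$
and $|\sum x_i|$ is at least $\sum|x_i|$ minus twice this quantity. Apply this to each fibre of each $\varphi_y$, and use (3.2) for the sets $\{|\nu|>\lambda\}$. This gives (3.3). □

An *array* is an element $w\in V^{d\times d\times d}$. Let $\varphi^i_y$ denote $\varphi_y$ applied along the $i$-th index. Maps along different indices commute.

The cube $Y^3$ has $3q$ coordinate *planes* $(i,y)$, on which the $i$-th coordinate equals $y$. It has $3q^2$ coordinate *lines*, each lying on two planes. A *label* $z$ on the plane $(i,y)$ is any element of the target space of $\varphi_y^i$. Labels on different planes are regarded as distinct. The *labels of an array* $w$ are the $3q$ labels $\varphi^i_yw$.

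The *trace* of a label $z$ on the line where its plane meets $(j,y')$ is $\varphi^j_{y'}z$. Its trace at a point of its plane is obtained by applying the corresponding maps along both remaining indices.

For a weight $\nu$ on arrays, let $\Phi\nu$ be the weight on labels which equals $\varphi_y^i\nu$ on the plane $(i,y)$. For a weight $x$ on labels, define $\partial x$ as follows. Its coordinates are indexed by a line and a value $\omega$ of the trace on that line. Such a coordinate equals $X_1-X_2$, where $X_1,X_2$ are the total weights of the labels with trace $\omega$ on the two planes through the line, taken in a fixed order. Commutativity gives $\partial\Phi=0$.

We first treat sets of labels. Two labels of a set $\Lambda$ are *linked* if their planes meet in a line, they have the same trace on it, and no third label of $\Lambda$ has that trace on that line. A label is linked to at most one label on any given plane. Let $U(\Lambda)$ be the number of pairs consisting of a label of $\Lambda$ and a line in its plane along which it is not linked.

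The last part of the next proof is the usual argument for plane tests and product codes [2,20].

**Lemma 3.2**

If $0<|\Lambda|\le2m$ and $U(\Lambda)\le q|\Lambda|/2000$, then some array has at least $9q/5$ of its labels in $\Lambda$.

*Proof*

A *triangle* consists of three pairwise linked labels; their planes meet in a point. A *flag* is a label of $\Lambda$ together with a point of its plane. It is *open* if the label belongs to no triangle at that point. There are $q^2|\Lambda|$ flags.

*The first step.* We show that at most $\beta q^2|\Lambda|$ flags are open, where $\beta:=1/500$.

At each point, divide the labels on the three planes through it into classes according to their trace at the point. Labels linked along a line through the point belong to the same class. Suppose a class has $n_1,n_2,n_3$ labels on the three planes.

If every $n_i\le1$, then either the class is a triangle, or one of its at most three labels is not linked along a line through the point. Each line has $q$ points, so these classes account for at most $3qU(\Lambda)$ open flags.

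Every other class has at most $6\sum_i(n_i-1)_+$ labels. By two applications of (3.2), the sum of $\sum_i(n_i-1)_+$ over all points and classes is at most $2\varepsilon q^2|\Lambda|$. The claim follows because $3/2000+12\varepsilon\le\beta$.

In particular, the set $\mathcal T$ of triangles satisfies $3|\mathcal T|\ge(1-\beta)q^2|\Lambda|$.

*The second step.* For $T\in\mathcal T$, let $M^i_yT$ be the triangle obtained by replacing its label of direction $i$ by a label on $(i,y)$, if such a triangle exists. It is then unique. Fix $i$, and choose $T$ and $y$ independently and uniformly.

For a linked pair $e$ in the other two directions, let $n_e\le q$ be the number of triangles containing it. Each of the $q-n_e$ planes of direction $i$ on which $e$ cannot be completed gives an open flag at the label of $e$ of lower direction. These flags are all distinct. Hence
$$\Pr(M_y^iT\text{ is undefined})=\frac{\sum_en_e(q-n_e)}{q|\mathcal T|}\le\frac{\beta q^2|\Lambda|}{|\mathcal T|}\le4\beta.$$
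Moreover, each triangle arises from at most $q$ pairs $(T,y)$, so it equals $M^i_yT$ with probability at most $1/|\mathcal T|$.

For $i=1,2$, call $(i,y,c)$ *bad* for $T$ if one of
$$M^i_yT,\qquad M^3_cT,\qquad M^3_cM^i_yT$$
is undefined. For each $i$ and independent uniform $T,y,c$, this has probability at most $12\beta$. We can therefore fix a $T$ with at most $24\beta q^2$ bad triples.

Let $z^i_y$ denote the label of $M^i_yT$ on $(i,y)$, when it exists. If $(i,y,c)$ is not bad, then $z^i_y$ is linked to $z^3_c$. Indeed, the labels of $M^3_cT$ and $M^3_cM^i_yT$ on $(3,c)$ are both linked to the label of $T$ that was not replaced, so they coincide.

*The third step.* For $i=1,2$, let $G_i$ be the set of $y$ for which fewer than $q/3$ triples $(i,y,c)$ are bad. Then
$$|G_1|+|G_2|\ge2q-72\beta q\ge9q/5.$$
If $a\in G_1$ and $b\in G_2$, then $z^3_c$ is linked to both $z^1_a$ and $z^2_b$ for more than $q/3\ge d$ values of $c$. For these values,
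$$\varphi^3_c\varphi^2_bz^1_a=\varphi^1_a\varphi^2_bz^3_c=\varphi^3_c\varphi^1_az^2_b.$$
It follows that $\varphi^2_bz^1_a=\varphi^1_az^2_b$.

Put $\Psi_i:=(\varphi^i_y)_{y\in G_i}$ and $\mathbf z_i:=(z^i_y)_{y\in G_i}$. We have shown that $\Psi_2\mathbf z_1=\Psi_1\mathbf z_2$. Both maps $\Psi_i$ are injective, since $|G_i|\ge d$. Let $\Psi_1^-$ be a linear left inverse of $\Psi_1$ acting on the first index only, and set $w:=\Psi_1^-\mathbf z_1$. Then
$$\Psi_2w=\Psi_1^-\Psi_1\mathbf z_2=\mathbf z_2,\qquad\Psi_2\Psi_1w=\Psi_1\mathbf z_2=\Psi_2\mathbf z_1.$$
Thus also $\Psi_1w=\mathbf z_1$, and $w$ is the required array. □

**Theorem 3.3**

Let $x$ be a weight supported on at most $m$ labels. There is a weight $\nu$ on arrays such that $|\operatorname{supp}\nu|\le|\operatorname{supp}x|$ and
$$\|x-\Phi\nu\|_1\le\frac{2500}{q}\,\|\partial x\|_1.\tag{3.5}$$

*Proof*

Start with $Z:=\operatorname{supp}x$, and let $m_0$ be its size. As long as some array not yet chosen has at least $9q/5$ of its labels in $Z$, choose it and add its labels to $Z$.

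After $k\le2m$ steps we have $|Z|\le m_0+6qk/5$. By (3.2), the chosen arrays have at least $3(1-\varepsilon)qk\ge12qk/5$ distinct labels. Hence $6qk/5\le m_0$. The process therefore stops with $k\le m_0$ and $|Z|\le2m$.

Among the weights supported on the chosen arrays, let $\nu$ minimize $\|x-\Phi\nu\|_1$. Then $x':=x-\Phi\nu$ is supported in $Z$, and $\partial x'=\partial x$.

No array $w$ has $9q/5$ or more of its labels in $\{x'>0\}$. Such an array would have been chosen, and a small increase of $\nu(w)$ would reduce $\|x'\|_1$, since $9q/5$ is more than half of $3q$. The same holds for $\{x'<0\}$. Lemma 3.2 therefore gives $U(\Lambda_\lambda^\pm)\ge q|\Lambda_\lambda^\pm|/2000$ for the sets $\Lambda^\pm_\lambda:=\{\pm x'>\lambda\}$, $\lambda>0$. Integrating, we obtain
$$\int_0^\infty\big(U(\Lambda^+_\lambda)+U(\Lambda^-_\lambda)\big)\,d\lambda\ge\frac q{2000}\|x'\|_1.\tag{3.6}$$

To bound the integral from above, fix a line and a value of the trace. Consider the entries of $x'$ at the labels with this trace on each of the two planes. For $j=1,2$, let $X_j$ be their sum, $a_j$ an entry of largest modulus (zero if there is none), and $n_j(\lambda)$ the number of entries of modulus greater than $\lambda$. Put
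$$e(\lambda):=(n_1(\lambda)-1)_++(n_2(\lambda)-1)_+.$$
Let $u(\lambda)$ be the contribution of this line and trace to the integrand in (3.6).

If $e(\lambda)=0$, then
$$u(\lambda)=|\mathbf 1_{a_1>\lambda}-\mathbf 1_{a_2>\lambda}|+|\mathbf 1_{a_1<-\lambda}-\mathbf 1_{a_2<-\lambda}|.$$
The integral of the right side over all $\lambda>0$ is $|a_1-a_2|$. If $e(\lambda)\ge1$, then $u(\lambda)\le n_1(\lambda)+n_2(\lambda)\le3e(\lambda)$. By (3.4),
$$\int u\le|a_1-a_2|+3\int e\le|X_1-X_2|+4\int e.$$

By (3.2), the sum of $e(\lambda)$ over all lines and traces is at most $2\varepsilon q\,|\{|x'|>\lambda\}|$. Thus the left side of (3.6) is at most $\|\partial x\|_1+8\varepsilon q\|x'\|_1$. Since $1/2000-8\varepsilon\ge1/2500$, (3.5) follows. □

Suppose now that a *test*, that is, an arbitrary condition, is imposed on each of the $2d$ slices $w_{a\,\cdot\,\cdot}$ and $w_{\cdot\,b\,\cdot}$. For $i=1,2$, the last component of $\varphi^i_yw$ is the slice with $i$-th index $y\bmod d$. A label on $(i,y)$ is *admissible* if its last component passes the test for that slice. All labels of direction $3$ are admissible.

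**Corollary 3.4**

Suppose that every array either passes all tests or fails at least $\delta d$ of them. Let $x$ be supported on at most $m$ admissible labels. There is a weight $\nu$, supported on at most $|\operatorname{supp}x|$ arrays that pass all tests, such that
$$\|x-\Phi\nu\|_1\le\frac{32500}{\delta q}\,\|\partial x\|_1.$$

*Proof*

Write the weight from theorem 3.3 as $\nu+\nu'$, with $\nu$ supported on passing arrays and $\nu'$ on failing ones. Each failing array has at least $\delta d\lfloor q/d\rfloor\ge\delta q/2$ inadmissible labels. Hence the restriction of $\Phi\nu'$ to the admissible labels has norm at most $(3-\delta/2)q\|\nu'\|_1$.

By (3.3), $\|\Phi\nu'\|_1\ge(3-6\varepsilon)q\|\nu'\|_1$. The restriction of $\Phi\nu'$ to the inadmissible labels therefore has norm at least $\delta q\|\nu'\|_1/4$. Both $x$ and $\Phi\nu$ vanish on those labels, so
$$\|\Phi\nu'\|_1\le3q\|\nu'\|_1\le\frac{12}\delta\|x-\Phi(\nu+\nu')\|_1.$$
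The result follows from (3.5) and the triangle inequality. □

## 4. Systems of constraints as arrays

A *system* consists of variables with values in $\mathbb F$ and of constraints. Each constraint involves one, two or three variables and is given by its table of allowed values. The *width* is the larger of the number of variables and the number of constraints. A system also has two *ports*. These are disjoint, possibly empty, lists of distinct variables.

A 3SAT formula with $n$ clauses is a system of width at most $3n$, in which each clause allows only its satisfying $0,1$ values.

We shall use arrays with $V=\mathbb F^{r}\oplus\mathbb F^{r}\oplus\mathbb F^{r}$, and call their three components *layers*. Fix a numbering of the $d^3r$ scalar positions in a layer such that the $j$-th position has second index $j\bmod d$.

**Lemma 4.1**

Consider a system of width at most $S$ in which each variable occurs in at most $B$ constraints, and let $d\le S^{1/5}$. For some $r=O(BS/d^3)$ depending only on $B,S,d$, one can construct in polynomial time $2d$ tests with the following properties.

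(a) Each test consists of $O(BS/d)$ constraints on the scalar entries of its slice.

(b) Every solution gives an array that passes all tests. Its first two layers list the values of the two ports, followed by zeros.

(c) Every array gives an assignment whose port values are the initial parts of its first two layers. If the array fails $k$ tests, the assignment violates $O(kBS/d)$ constraints.

*Proof*

Divide the variables into $d$ classes. The $j$-th variable of either port goes into class $j\bmod d$, and the other variables are distributed evenly. Each class has at most $S/d+3$ variables.

The *type* of a constraint is the list of the classes of its variables. There are at most $3d^3$ types. Distribute the constraints of each type evenly among $d$ groups. The number of occurrences of variables of class $b$ in constraints of group $a$ is then at most
$$B(S/d+3)/d+9d^3=O(BS/d^2).$$

For a suitable $r=O(BS/d^3)$, we can give each of these occurrences its own position in the third layer with first two indices $(a,b)$. We also give the $j$-th variable of each port the $j$-th position in the corresponding layer.

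The test on $w_{a\,\cdot\,\cdot}$ requires the occurrences to satisfy the constraints of group $a$. The test on $w_{\cdot\,b\,\cdot}$ requires all positions representing the same variable of class $b$ to carry the same value. Properties (a) and (b) follow.

For (c), read each port variable from its port position, and each other variable from its first occurrence (use zero if there is none). A violated constraint has an occurrence in a slice that fails its test, and a slice has $O(BS/d)$ positions. □

## 5. Proof of theorem 1.2

The labels in section 3 are shorter than the arrays they describe, but there are still too many of them to list in polynomial time. We therefore repeat the construction, as in the composition of proof systems [1].

A *network* $\mathcal N$ is a finite multigraph without loops in which each node carries a system. Each edge joins a port of one endpoint to a port of the same length at the other. The size $|\mathcal N|$ is the number of nodes plus the number of edges, and the width is the largest width of a node. The network is *satisfiable* if solutions can be chosen at all nodes so that joined ports have equal values.

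Let $x=(x_u)$, where $x_u$ is a weight on the solutions at the node $u$. Its *defect* is the largest of the numbers
$$\Big|1-\sum_zx_u(z)\Big|,\qquad\|\pi x_u-\pi'x_v\|_1,$$
taken over all nodes $u$ and all edges $uv$. Here $\pi,\pi'$ are the restrictions to the joined ports. Let $\Delta_m(\mathcal N)$ be the infimum of the defect over all $x$ with at most $m$ nonzero entries in total.

**Lemma 5.1**

Let $\mathcal N$ have width at most $S$, where $S$ exceeds a sufficiently large absolute constant. Put
$$t:=\lceil S^{1/20}\rceil,\qquad d:=\lfloor S^{1/5}\rfloor,\qquad q:=2\cdot10^5\,t\kappa d^2,$$
with $\kappa$ as in (3.1), and suppose that $p\ge q$. In time polynomial in $|\mathcal N|,S,p,m$, one can construct a network $\mathcal N'$ of width at most $S^{19/20}$ such that
$$|\mathcal N'|\le q^3|\mathcal N|,\qquad\Delta_m(\mathcal N')\ge q^{-3}\Delta_m(\mathcal N).$$
If $\mathcal N$ is satisfiable, so is $\mathcal N'$.

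*Proof*

Replace the occurrences of each variable by a chain of equal copies attached to that variable. This preserves the solutions and ports, and gives systems of width at most $4S$ with $B=3$. Apply lemma 4.1 at every node. Condition (3.1) and the hypothesis of corollary 3.4 hold with $\delta=1/d$.

For each old node $u$ and each plane, create a *plane node*. Its variables are the scalar entries of a label, and its constraints express admissibility. Its first port is the whole label, and its second port is empty.

Plane nodes are compared through *connectors*. A connector has two labels $z,z'$ as its ports, each joined by an edge to a plane node. Using auxiliary variables, its constraints impose an equation $\psi z=\psi'z'$ with linear maps $\psi,\psi'$. We create two kinds.

1. For each old node and each line, a connector equates the traces on that line of the labels on the two planes through it.
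2. For each old edge $uv$ and each $y\in Y$, a connector compares the labels of $u$ and $v$ on $(1,y)$. It equates the layers that correspond to the joined ports.

A label has $O(tS/d)$ scalar entries. A trace has $O(t^2S/d^2)$ entries, each a linear combination of $d$ entries of the label. The width is therefore $O(t^2S/d)=O(S^{9/10})$, which is at most $S^{19/20}$.

Each old node contributes $3q+9q^2$ to the size, and each old edge contributes $3q$. If $\mathcal N$ is satisfiable, the labels of the arrays in lemma 4.1(b) satisfy $\mathcal N'$.

Now consider a weight on $\mathcal N'$ with at most $m$ nonzero entries and defect $\Delta$. Suppose a connector joins plane nodes with weights $x,x'$. Every solution of the connector satisfies its equation, so
$$\|\psi x-\psi'x'\|_1\le2\Delta.\tag{5.1}$$

Let $x^u$ be the weight on labels formed by the plane nodes of $u$. Then $\|\partial x^u\|_1\le6q^2\Delta$ by (5.1). Corollary 3.4 gives weights $\nu_u$ on passing arrays, with at most $m$ nonzero entries in total, such that
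$$\|x^u-\Phi\nu_u\|_1\le195000\,dq\Delta\le q^2\Delta.\tag{5.2}$$
By lemma 4.1(c), each passing array gives a solution at $u$. The images of the $\nu_u$ thus form a weight on $\mathcal N$. We estimate its defect.

Restricting (5.2) to one plane shows that the total mass of $\nu_u$ differs from $1$ by at most $(q^2+1)\Delta$.

For an old edge $uv$, take the images of $\nu_u$ and $\nu_v$ under passage to the relevant layers, and let $\omega$ be their difference. It has at most $m$ nonzero entries. By (3.3), (5.1) and (5.2),
$$(1-2\varepsilon)q\|\omega\|_1\le\sum_{y\in Y}\|\varphi_y^1\omega\|_1\le2q\Delta+2q^2\Delta.$$
Hence $\|\omega\|_1\le3q\Delta$. The port value is the same function of the layer at both ends, so this also bounds the defect on $uv$. Altogether, $\Delta_m(\mathcal N)\le q^3\Delta$. □

*Proof of theorem 1.2*

We may assume that $\theta+\eta\le1$. Given a 3SAT formula with $n$ clauses, put $m:=(3n)^{\lceil480/\eta\rceil}$ and choose a prime $p\in[m,2m]$.

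*The network.* Start with one node carrying the formula, with empty ports. If the formula is unsatisfiable, this node has no solutions and $\Delta_m=1$.

Apply lemma 5.1 with $S_1:=3n$ and $S_{j+1}:=\lfloor S_j^{19/20}\rfloor$ as long as $S_j>S_*$, where $S_*$ is a large constant depending on $\eta$. The parameters of these steps satisfy
$$q_j\le S_jm^{1/t_j},\qquad\prod_jS_j\le(3n)^{20}\le m^{\eta/24}.$$
Since $S_{j+1}\le S_j/2$, we also have $\sum_j1/t_j\le CS_*^{-1/20}\le\eta/24$ when $S_*$ is large enough. Hence
$$Q:=\prod_jq_j^3\le m^{\eta/4}.$$
In particular, $q_j\le p$ at every step.

The final network has size at most $Q$ and width at most $S_*$. It is satisfiable if the formula is, and otherwise it has $\Delta_m\ge1/Q$. Let $K\le Q$ be its number of nodes. Each node has at most $p^{S_*}$ assignments, so all solutions and port values can be listed in polynomial time.

*The dictionary.* Give each node $u$ a set of $Q+1-\deg u$ *mass coordinates*. Give each edge one coordinate for every possible value of its ports.

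For a solution $z$ at $u$, define a vector $v_z$ as follows. It equals $1$ on the mass coordinates of $u$. For each edge at $u$, it equals $\pm1$ at the port value of $z$, with opposite signs at the two ends of the edge. Its other entries are zero. Thus $\|v_z\|^2=Q+1$.

Let $R$ be the least positive integer with $R^2\ge2(Q+1)m^\theta$, and put $h:=R^2-Q$. Then
$$2\le R^2/2\le h\le16Qm^\theta\le m.$$
Let $\xi_1,\dots,\xi_h$ be the signed incidence vectors of the vertices of an oriented complete graph. They satisfy $\|\xi_j\|^2=h-1$, $\langle\xi_i,\xi_j\rangle=-1$ for $i\ne j$, and $\sum\xi_j=0$.

Let $e_z$ be coordinate vectors indexed by the solutions at all nodes, and let $\mathbf 1$ be the indicator of all mass coordinates. Define
$$g_{z,j}:=\frac1R\,(v_z,\ e_z\otimes\xi_j),\qquad f:=\frac1{KR}\,(\mathbf 1,\ 0).$$
The $g_{z,j}$ are rational unit vectors. The dictionary $\mathcal D:=\{\pm g_{z,j}\}$ has polynomial size, and $\mu(\mathcal D)\le(Q+1)/R^2\le m^{-\theta}$.

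If the formula is satisfiable, choose consistent solutions $z(u)$. Then $f$ is the average of the elements $g_{z(u),j}$. Their number is $Kh\le16Q^2m^\theta\le m^{\theta+\eta}$, so (a) holds.

*The lower estimate.* Suppose that the formula is unsatisfiable. Let $s=K^{-1}\sum c_{z,j}g_{z,j}$ have at most $m$ terms. Put
$$E:=KR\|f-s\|,\qquad x(z):=\sum_jc_{z,j}.$$
Call $z$ *light* if at most $h/2$ of its coefficients are nonzero. For such $z$,
$$\Big\|\sum_jc_{z,j}\xi_j\Big\|^2=h\sum_jc_{z,j}^2-x(z)^2\ge\frac h2\sum_jc_{z,j}^2.$$
Let $x'$ be obtained from $x$ by setting its light entries to zero. Summing the last inequality over the light $z$ and using Cauchy–Schwarz, we get
$$\|x-x'\|_1\le E\sqrt{2m/h}.$$

The weight $x'$ has at most $2m/h\le m$ nonzero entries. Each number in the definition of its defect is the $\ell_1$ norm of $\mathbf 1-\sum x'(z)v_z$ on a set of at most $2m/h$ coordinates. This set is either one mass coordinate or a part of the coordinates of one edge.

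On such a set, $\mathbf 1-\sum x(z)v_z$ has $\ell_1$ norm at most $E\sqrt{2m/h}$, and each $v_z$ has $\ell_1$ norm at most one. Consequently,
$$1/Q\le2E\sqrt{2m/h}.$$
Since $h\ge R^2/2$, we conclude that
$$\|f-s\|\ge\frac1{4KQ\sqrt m}\ge m^{-1/2-\eta},$$
which is (b). □

*Proof of the lower bound in theorem 1.3(i)*

Suppose that a polynomial time algorithm has rate $\alpha>\alpha(\theta)$. Choose positive rationals $\eta$ and $\rho$ with
$$(\theta+\eta)(1/\tau-1)\le\rho<\alpha-1/2-\eta.$$
An average of $k$ dictionary elements belongs to $\mathcal A_\tau(\mathcal D,k^{1/\tau-1})$. In case (a), we therefore have $f/\lceil m^\rho\rceil\in\mathcal A_\tau(\mathcal D,1)$.

Run the algorithm on this vector for its allotted time, and rescale the output. In case (a), we obtain an element of $\Sigma_m$ with error $O(m^{\rho-\alpha})$. For large $n$, this is less than $m^{-1/2-\eta}$. In case (b), no such element exists. Checking the output decides 3SAT in polynomial time. □

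## 6. A lower estimate for slower algorithms

For theorem 1.3(ii), we apply corollary 3.4 only once, with a constant $\delta$. We need the following form of the PCP theorem. It is due to Dinur [10], building on Ben-Sasson and Sudan [3]; the bound on occurrences is obtained as in [19].

There are absolute constants $B$ and $\delta_0>0$, and a polynomial time map from 3SAT formulas with $n$ clauses to 3SAT formulas with $S$ clauses, $n\le S\le n^{1+o(1)}$, in which each variable occurs at most $B$ times. The map preserves satisfiability. If the original formula is unsatisfiable, every assignment violates at least $\delta_0S$ clauses of the new one.

The resulting lower estimate matches (1.2) up to an absolute constant.

**Theorem 6.1**

There is an absolute constant $c>0$ with the following property. Fix a rational $0<\theta'<1$. For large $n$, put $m:=\lfloor n^{1/5}\rfloor$ and $d:=\lceil m^{\theta'}\rceil$. From a 3SAT formula with $n$ clauses, one can construct in time $\exp(n^{1+o(1)}/d)$ an input $(\mathcal D,f,m)$ such that:

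(a) if the formula is satisfiable, $f$ is the average of $O(d\log m)$ elements of $\mathcal D$;

(b) otherwise, $\sigma_m(f)\ge cm^{-1/2}$.

*Proof*

Apply the PCP theorem and then lemma 4.1. Replacing values outside $\{0,1\}$ by zero creates no new violated clause. By lemma 4.1(c), there is thus an absolute constant $0<\delta\le1$ such that, in the unsatisfiable case, every array fails at least $\delta d$ tests.

Take $t:=\lceil\log_2(4m)\rceil$, so that $\kappa=2$. Let $q$ be the least integer of the form $2j(j+1)$ with $q\ge4\cdot10^5\,td/\delta$, and choose a prime $p\in[q,2q]$. Then $2q+1$ is a square, $q=O(d\log m)$, and $q\le m$ for large $n$.

For each admissible label $z$, let $e_z$ be the unit weight at $z$. Define
$$g_z:=\frac{(1,\ \partial e_z)}{\sqrt{2q+1}},\qquad f:=\frac{(1,\ 0)}{\sqrt{2q+1}},\qquad\mathcal D:=\{\pm g_z\}.$$
The vector $\partial e_z$ has $2q$ nonzero entries, all equal to $\pm1$, so $g_z$ is a rational unit vector. Labels and traces have at most $n^{1+o(1)}/d$ scalar entries, which gives the stated running time.

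In the satisfiable case, $f$ is the average of the $g_z$ over the $3q$ labels of a passing array.

In the unsatisfiable case, let $x$ be supported on at most $m$ admissible labels. The weight $\nu$ in corollary 3.4 must be zero. Hence $\|\partial x\|_1\ge c_1q\|x\|_1$, with $c_1:=\delta/32500$. Since $\partial x$ has at most $2qm$ nonzero entries,
$$\Big\|f-\sum_zx(z)g_z\Big\|^2\ge\frac1{2q+1}\Big(\Big|1-\sum_zx(z)\Big|^2+\frac{c_1^2q}{2m}\|x\|_1^2\Big).$$
The right side is at least $1/(12m)$ if $\|x\|_1\le1/2$, and at least $c_1^2/(24m)$ otherwise. □

*Proof of the lower bound in theorem 1.3(ii)*

Suppose that an algorithm with running time $L^{O(m^\theta)}$ has rate $\alpha>\alpha(\theta)$. Choose rationals $\theta'\in(\theta,1)$ and $\rho$ with
$$\theta'(1/\tau-1)<\rho<\alpha-1/2.$$
Take the input of theorem 6.1, run the algorithm on $f/\lceil m^\rho\rceil$ for its allotted time, and rescale. In case (a), the error is $O(m^{\rho-\alpha})=o(m^{-1/2})$, which is impossible in case (b). This decides satisfiability for large $n$ in time
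$$\exp\big(n^{1+o(1)}m^{\theta-\theta'}\big)=\exp\big(n^{1-(\theta'-\theta)/5+o(1)}\big).$$
Any $0<\gamma<(\theta'-\theta)/5$ gives the conclusion. □
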